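# Unbiased Compression for Repeated Matrix–Vector Multiplication: The Rank–Information Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressing the iterates of a linear iteration without bias preserves their mean but can destroy stability. Liu determined the rank required when the compression is linear and independent across steps. We allow it to depend arbitrarily on the matrix, the iterate, and the history, but require each compressed vector to be described by a limited number of bits and real coefficients, in a format not tailored to the matrix. One function of the Gramian $P=\sum_{k\ge0}(A^\top)^kA^k$ then determines the stability threshold, the optimal growth factor, and the optimal stationary error, up to a few coefficients and logarithmically many bits. With no bits it reduces to Liu's rank threshold for normal matrices. With one real coefficient it gives $\frac12\log_2\det P$ bits. A single format attains these bounds for all matrices, with the growth bound holding on every sample path. No randomly rotated format does better. In a sublinear regime, no fixed format does better for generic eigenvectors either. This locates the critical sparsity of randomly sparsified iteration within a logarithmic factor.

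## 1 Introduction

The iteration $x_{k+1}=Ax_k+h$ becomes cheaper if the iterate is compressed before each product. Keeping $m$ entries means reading only $m$ columns of $A$ (Lim & Weare, 2017), and rounding the entries reduces the memory held by the state (Nazari et al., 2026). Randomization can make either operation unbiased, so that the mean follows the exact iteration. The variance may still grow exponentially.

Liu (2026) quantified this effect for independent copies of a random matrix with mean $A\in\mathbb R^{d\times d}$ and rank at most $r$. The best mean-square growth factor is
$$q_r(A)=\max\{\rho(A)^2,\ \mathcal E(A)/r\},\qquad \mathcal E(A)=\sum_i|\lambda_i(A)|^2 .$$
Liu also showed that memory can beat this factor, and left open the optimal policy under joint constraints on information and rank. Sparsification and stochastic rounding lie outside the formula because they inspect the iterate. For such methods rank alone is no constraint, since every vector lies on a line. The cost is in naming the line.

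For example, suppose vectors in $\mathbb R^2$ must be stored on one of $N\ge2$ equally spaced lines. Let $A$ be $a$ times the rotation by $\theta=\pi/(2N)$, with $0<a<1$. Each product lands midway between two lines, so an unbiased rounding $y$ of the result $x$ has $\mathbb E\|y\|\ge\|x\|/\cos\theta$. Choosing between the two neighboring lines gives equality. The best growth factor is therefore $a^2/\cos^2\theta$, and stability requires about $\frac12\log_2\frac1{1-a^2}$ bits.

More generally, an **$(r,b)$-format** is a union of at most $e^b$ subspaces of $\mathbb R^d$, each of dimension at most $r$. Its vectors are described by $b/\log 2$ bits and $r$ real numbers. Examples include sparse vectors and low-precision vectors with real block scales. A **rule** produces square-integrable vectors $y_k$ in formats $F_k$, with
$$x_{k+1}=Ay_k+h,\qquad y_k\in F_k,\qquad \mathbb E[y_k\mid\mathcal F_k]=x_k . \tag{1.1}$$
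Here $x_0$ is deterministic and $\mathcal F_k$ is the history before step $k$. The rule is otherwise unrestricted.

A format tailored to $A$ can make the problem trivial: for symmetric $A$, take its $d$ eigenlines. We exclude this in two ways. In a **rotated** format, $F_k=O_kF$, where $O_k$ is Haar orthogonal and independent of $\mathcal F_k$. In a **fixed** format, $F_k=F$, and lower bounds concern a generic orientation of $A$. The questions are which budgets $(r,b)$ permit stability, and what growth and accuracy they allow.

To answer them, we reduce the iteration to one rounding step in the metric $W=P-I$. That step is governed by the probability that a random subspace meets an elliptic cone, which we determine from an exact density formula. For every $A$ with $\rho(A)<1$, the resulting stability threshold for rotated formats is
$$b=\frac12\sup_{0<s\le1}\log\frac{s^r\det(I+W)}{\det(I+sW)}+O(\log\operatorname{tr}P). \tag{1.2}$$
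For normal $A$, the leading term vanishes exactly when $r\ge\mathcal E(A)$. For $r=1$, the threshold is $\frac12\log\det P+O(\log\operatorname{tr}P)$. The same function gives the optimal growth factor and the optimal error in solving $x=Ax+h$ (Theorem 4.1).

Fixed formats are harder, because a rule can steer toward states that happen to be easy to round. We show that steering gains nothing to leading order when $W$ is bounded, $\log d\ll\operatorname{tr}W\ll d$, and $A$ is nearly uncorrelated with the identity (Theorem 5.1). For normal matrices in this regime with generic eigenvectors, every unbiased sparsification rule needs at least about $\mathcal E/(2\log(d/\mathcal E))$ nonzero entries, where $\mathcal E=\mathcal E(A)$. Conversely, $\lfloor\mathcal E\rfloor+2$ entries suffice for every stable normal matrix in every orthonormal basis.

## 2 Related work

Benzing et al. (2019) and Barnes et al. (2025) found the unbiased low-rank approximation with least Frobenius error, and Liu (2026) optimized its growth under repetition. For a bit budget and Euclidean error, Safaryan et al. (2022) proved that relative variance $\omega$ requires $\frac d2\log_2(1+1/\omega)$ bits; see also Albasyoni et al. (2020). Unbiased quantization through convex hulls appears in Gandikota et al. (2021), and through random rotations in Vargaftik et al. (2021).

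The closest one-step result is due to Harbuzova et al. (2026). They showed that one isotropic random codebook serves all quadratic metrics $W$, for biased quantization in the limit of large dimension. Their rate is $\frac12\log\det(I+tW)$, where $t$ parametrizes the distortion. The case $r=0$ of Theorem 3.1(a) shares this idea and is an unbiased, worst-case, nonasymptotic counterpart. We add the tradeoff with real coefficients, the converses, and the dynamics. The typical behavior of random subspaces was described by Amelunxen et al. (2014) and Dereziński et al. (2020). Here we need their large deviations.

Data-rate theorems charge a controller for the unstable eigenvalues of a plant (Nair & Evans, 2004; Tatikonda & Mitter, 2004). Our cost arises for stable matrices and comes from unbiasedness. Gramians have measured roundoff noise in fixed-point filters since Mullis & Roberts (1976), who optimized the coordinates for a given rounding model.

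For sparse iterates, Weare & Webber (2023) proved convergence under $\ell_1$ contractivity assumptions. When signs cancel, quantum Monte Carlo methods exhibit a critical population size (Spencer et al., 2012). Section 5 bounds the analogous threshold for (1.1) over all unbiased rules. Its upper bound uses the averaging of principal minors found in Blekherman et al. (2022).

## 3 Second-moment bounds and rounding

Throughout, $d\ge2$, logarithms are natural unless a base is shown, $\|\cdot\|$ is the Euclidean or operator norm, and $\|x\|_W^2=x^\top Wx$ for $W\succeq0$.

### 3.1 Reducing repeated updates to one step

For $c>\rho(A)^2$, set
$$W_c=\sum_{k\ge1}c^{-k}(A^\top)^kA^k,\qquad P_c=I+W_c .$$
Then $A^\top P_cA=cW_c$. When $h=0$, this gives $\|x_{k+1}\|_{P_c}^2=c\|y_k\|_{W_c}^2$, and hence
$$\mathbb E\big[\|x_{k+1}\|_{P_c}^2\mid\mathcal F_k\big]=c\|x_k\|_{P_c}^2+c\Big(\mathbb E\big[\|y_k-x_k\|_{W_c}^2\mid\mathcal F_k\big]-\|x_k\|^2\Big). \tag{3.1}$$
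We must therefore decide when a vector $x$ can be rounded with variance at most $\|x\|^2$ in a given metric.

### 3.2 The information required in a fixed metric

For $W\succeq0$ and $r\ge0$, define
$$n_W(t)=\operatorname{tr}\big[tW(I+tW)^{-1}\big],\qquad \mathcal I_r(W)=\frac12\int_0^1\big(n_W(t)-r\big)_+\frac{dt}t . \tag{3.2}$$
The function $n_W$ is nondecreasing and is the derivative of $\log\det(I+tW)$ with respect to $\log t$. Hence $\mathcal I_r(W)$ is the leading term of (1.2). In particular, $\mathcal I_0(W)=\frac12\log\det(I+W)$, and $\mathcal I_r(W)=0$ exactly when $n_W(1)\le r$.

The function $\mathcal I_r$ is continuous and monotone in $W$. Also, $\mathcal I_r(tW)$ is convex in $\log t$, with slope $\frac12(n_W(t)-r)_+$. Eigenvalue interlacing and the bound $n_W(t)\le t\operatorname{tr}W$ give, respectively,
$$\mathcal I_r(M)\ge\mathcal I_{r+j}(W)\quad\text{if }0\preceq M\preceq W\text{ and }\operatorname{rank}(W-M)\le j, \tag{3.3}$$
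$$0\le\mathcal I_r(W)-\mathcal I_{r+j}(W)\le\frac j2\Big(1+\log_+\frac{\operatorname{tr}W}j\Big). \tag{3.4}$$

**Theorem 3.1 (Rounding in a fixed metric).** *Let $b\ge0$, and let $C_0$ be a sufficiently large absolute constant.*

*(a) For every integer $r\ge0$ there is an $(r+2,\ b+C_0\log(d+b))$-format $F$ with the following property. For every $W\succeq0$ with $\mathcal I_r(W)\le b$, every $x\in\mathbb R^d$ is the mean of a law on at most $d+1$ points $y\in F$, each satisfying*
$$\|y\|_W^2\le\|x\|_W^2+\|x\|^2. \tag{3.5}$$
*In particular, $\mathbb E\|y-x\|_W^2\le\|x\|^2$. For $r=0$, the subspaces can be taken to be lines.*

*(b) Let $F$ be any $(r,b)$-format with $r\ge1$, let $O$ be Haar orthogonal, and suppose $\mathcal I_{r+5}(W)\ge b+3$. Then every random vector $y\in OF$ with mean $x$ satisfies $\mathbb E\|y-x\|_W^2\ge\|x\|^2$. Both expectations include the average over $O$.*

Replacing $W$ by $W/\tau$ gives the corresponding statements for variance $\tau\|x\|^2$. The proof is in Appendix A. We describe its two ingredients next.

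### 3.3 Deriving the rounding law

**Lemma 3.2 (Separation).** *Let $F$ be a format and $W\succ0$. Suppose that for every $f$ with $f^\top(I+W)^{-1}f=1$, some nonzero $y\in F$ satisfies $y^\top(W-ff^\top)y\le0$. Then every $x$ is the mean of a law on at most $d+1$ points of $F$ satisfying (3.5).*

*Proof.* The convex hull of $\{y\in F:\|y\|_W\le1\}$ is compact, and its support function is at least one at each such $f$. It therefore contains the ellipsoid $\{x:\|x\|_{I+W}\le1\}$. Apply Carathéodory's theorem and rescale. ∎

For these $f$, the matrix $I+W-ff^\top$ is positive semidefinite and singular. By interlacing, in a suitable orthonormal basis,
$$W-ff^\top=\operatorname{diag}(-1,M),\qquad M\succ0,\qquad n_M\le n_W . \tag{3.6}$$
Thus the format must meet each of a family of elliptic cones. The next lemma estimates the chance that one random subspace meets one cone. The shift $T$ will be needed for fixed formats.

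**Lemma 3.3 (A random subspace and an elliptic cone).** *Let $M\succeq0$ be $\ell\times\ell$, of rank at least $r\ge1$. Let $H\in\mathbb R^{\ell\times r}$ and $\xi\in\mathbb R^r$ be independent standard Gaussians, and let $T\in\mathbb R^{\ell\times r}$ be deterministic. Set*
$$B=(H+T)^\top M(H+T),\qquad Z=\max_{v\ne0}\frac{(\xi^\top v)^2}{v^\top Bv}=\xi^\top B^{-1}\xi .$$

*(i) For every $T$ and $t>0$, $\ \mathbb P(Z\ge t)\le2e^{-\mathcal I_r(tM)}$.*

*(ii) If $T=0$, then $\mathbb P(Z\ge1)\ge(7\ell)^{-1}e^{-\mathcal I_{(r-2)_+}(M)}$.*

## 4 Optimal Growth and Accuracy

### 4.1 The optimal factor and the stationary error

For $h=0$, the growth factor of a rule is $g=\sup_{x_0}\limsup_k(\mathbb E\|x_k\|^2)^{1/k}$. We call the rule stable if $g<1$. For $\rho(A)<1$, write $W=W_1$ and $P=P_1$. If also $h\ne0$, let $x_\star=(I-A)^{-1}h$ and
$$\operatorname{err}=\limsup_{n\to\infty}\frac1n\sum_{k<n}\frac{\mathbb E\|x_k-x_\star\|^2}{\|x_\star\|^2}.$$
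Define
$$Q_{r,b}(A)=\inf\{c>\rho(A)^2:\mathcal I_r(W_c)\le b\},\qquad \tau_{r,b}(A)=\inf\{\tau>0:\mathcal I_r(W/\tau)\le b\}.$$
Finally, let $\psi(\tau)=\tau/(1-\tau)$ for $\tau<1$, and $\psi(\tau)=\infty$ otherwise.

**Theorem 4.1 (Optimal growth and accuracy).** *The following hold for every $A\in\mathbb R^{d\times d}$, with $\rho(A)<1$ in the statements about $\operatorname{err}$.*

*(a) Use the format of Theorem 3.1(a), which does not depend on $A$, either fixed or rotated. For every $c>Q_{r,b}(A)$ there is a rule such that, when $h=0$,*
$$\|x_k\|^2\le\|P_c\|\,c^k\|x_0\|^2\quad\text{on every sample path.}$$
*For every $\tau>\tau_{r,b}(A)$ there is a rule with $\operatorname{err}\le\psi(\tau)$.*

*(b) Every rule in every rotated $(r,b)$-format satisfies*
$$g\ge Q_{r+5,\,b+3}(A),\qquad \operatorname{err}\ge\psi\big(\tau_{r+5,\,b+3}(A)\big).$$

The proof is in Appendix A.4. The two bounds differ by seven real coefficients and $O(\log(d+b))$ bits, whatever the spectral gap or the nonnormality of $A$.

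### 4.2 The stability threshold

**Corollary 4.2.** *Let $\rho(A)<1$ and $r\ge1$. The least $b$ for which some rotated $(r,b)$-format admits a stable rule is $\mathcal I_r(W)+O(\log\operatorname{tr}P)$, with an absolute implied constant. For $r=1$, it is $\frac12\log\det P+O(\log\operatorname{tr}P)$.*

*Proof.* By (3.1) and Theorem 3.1(b), stability requires $b>\mathcal I_{r+5}(W)-3$. For the converse, put $r_0=(r-2)_+$ and $b_0=\mathcal I_{r_0}(W)+1$. Continuity gives $Q_{r_0,b_0}(A)<1$, so Theorem 4.1(a) supplies a stable rule. Both bounds have the stated form by (3.4) and $b_0\le1+\frac12\operatorname{tr}W$. ∎

For normal $A$, the eigenvalues of $W_c$ are $p_i/(1-p_i)$, where $p_i=|\lambda_i|^2/c$ are the selection probabilities in Liu's sampler. Thus
$$\mathcal I_r(W_c)=\frac12\sup_{0<s\le1}\log\frac{s^r}{\prod_i(1-p_i+sp_i)} .$$
This is half the Chernoff exponent for the event that independent selections with these probabilities keep at most $r$ components. In particular, $Q_{r,0}(A)=q_r(A)$. Below Liu's rank threshold, the missing coefficients can be replaced by bits at this price.

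### 4.3 Illustration: three matrix families

Suppose a rule with $r=1$ has isotropic error covariance $\omega\|x\|^2I/d$. By (3.1), stability requires $\omega<d/\operatorname{tr}W$. Theorem 3.1(b), applied to a multiple of $I$, then gives $b\ge\frac d2\log(\operatorname{tr}P/d)-O(\log\operatorname{tr}P)$. Optimal rounding replaces this arithmetic mean of the eigenvalues of $P$ by their geometric mean. Table 1 compares the two.

*Table 1. Liu's rank threshold and the leading terms of the bit thresholds for $r=1$.*

| Matrix | $\mathcal E(A)$ | Optimal bits | Bits with isotropic error |
|---|---|---|---|
| $aU$, with $U$ orthogonal | $a^2d$ | $-\frac d2\log_2(1-a^2)$ | $-\frac d2\log_2(1-a^2)$ |
| Symmetric, eigenvalues $\cos\frac{\pi i}{d+1}$ | $\frac{d-1}2$ | $d-\log_2(d+1)$ | $\frac d2\log_2\frac{d+2}3$ |
| Jordan block $J_d(0)$ | $0$ | $\frac12\log_2d!$ | $\frac d2\log_2\frac{d+1}2$ |

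The second row has the spectrum of Jacobi iteration for the one-dimensional Poisson equation. About one bit per coordinate suffices, although the spectral gap has order $d^{-2}$. The third row shows that transient amplification, which does not affect $q_r(A)$, has a cost in bits.

## 5 When the Format Is Fixed

### 5.1 Steering does not lower the threshold

Theorem 3.1(b) uses the independence of the format from the current iterate. With a fixed format this independence fails, and so can the conclusion. If $A=aI$ and $h=0$, a vector in the format remains there, and only the first step needs rounding. The trace condition below excludes this example.

**Theorem 5.1 (Fixed formats).** *For every $K\ge1$ and $\varepsilon\in(0,1]$ there is $\delta>0$ such that the following holds. Let $\rho(A)<1$, $h\in\mathbb R^d$, $\tau\in[1/K,1]$, and $L=\operatorname{tr}W$. Assume*
$$\|W\|\le K,\qquad \delta^{-1}\le L\le\delta d,\qquad |\operatorname{tr}A|\le\delta\sqrt{dL}.$$
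*Let $F$ be any $(r,b)$-format with $r\ge1$ and $b\le\mathcal I_r(W/\tau)-\varepsilon L$. Then all orthogonal $O$ outside a set of Haar measure at most $e^{-\varepsilon L/3}$ have this property: for every $x\in A(OF)+\mathbb Rh$, every law on $OF$ with mean $x$ satisfies*
$$\mathbb E\|y-x\|_W^2\ge\tau\|x\|^2 .$$

Using $OF$ at every step is equivalent to using $F$ with the matrix $O^\top AO$ and the vector $O^\top h$. The inequality covers every state reachable after the first step, so it applies even to rules that know $O$.

The proof of Theorem 4.1(b) now gives $\operatorname{err}\ge\psi(\tau)$. Likewise, if the hypotheses hold for $A/\sqrt c$ with $\tau=1$, then (3.1) gives $g\ge c$. When $\log d=o(L)$, these bounds match Theorem 4.1(a) within $o(L)$ bits. For normal matrices, they also show that a format with $b=o(L)$ needs $r\ge(1-o(1))\mathcal E(A)$, however adaptive the rule.

The proof, in Appendix B, rests on a counting argument. A rule can choose among only $e^{O(L)}$ essentially different states. This freedom can give a state a bounded number of unusually favorable subspaces, but no more. Their span is nearly orthogonal to the state, so the mean must be carried by directions outside it. Lemma 3.3(i) controls those directions, and its shift $T$ accounts for arbitrary overlaps among the subspaces of the format.

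### 5.2 The critical sparsity

Vectors with at most $m$ nonzero entries form an $(m,\ m\log(ed/m))$-format. This explicit format attains the $b=0$ end of the tradeoff with one extra coefficient.

**Proposition 5.2 (Sparse rounding).** *If $n_W(1)<r$ for an integer $r$, every $x$ is the mean of a law on $(r+1)$-sparse vectors satisfying (3.5). Consequently, for every $A$ and $r\ge1$, any factor $c>Q_{r,0}(A)$ is achieved on every sample path while reading $r+1$ columns of $A$ per step. For normal $A$, this means any $c>q_r(A)$.*

*Proof.* We may assume $r+1<d$. As in Appendix A.2, we may also assume $W\succ0$. Take $f$ and $M$ as in (3.6). The principal minors of order $r+1$ of $W-ff^\top$ sum to $e_{r+1}(M)-e_r(M)$, where $e_j$ is the elementary symmetric polynomial of the eigenvalues.

The numbers $e_j(M)/\det(I+M)$ form the law of a sum of independent Bernoulli variables with mean $n_M(1)<r$. Such a law is unimodal, and its modes lie within one of its mean (Darroch, 1964). Hence $e_{r+1}(M)\le e_r(M)$. Some principal submatrix of order $r+1$ is therefore not positive definite, and Lemma 3.2 applies.

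If $c>Q_{r,0}(A)$, then $n_{W_c}(1)<r$. The pathwise bound follows as in Appendix A.4. ∎

**Corollary 5.3 (Critical sparsity).** *Consider matrices with $\rho(A)<1$, $\|W\|=O(1)$, $L=\operatorname{tr}W\to\infty$, $L=o(d)$, and $\operatorname{tr}A=o(\sqrt{dL})$. Let $m_\star$ be the least $m$ for which $O^\top AO$ admits a stable $m$-sparse rule. With probability tending to one over Haar $O$,*
$$(1-o(1))\frac{\log\det P}{2\log(d/L)}\le m_\star\le\operatorname{tr}(I-P^{-1})+2 .$$

The proof is in Appendix B.5. Since $\log\det P\ge\operatorname{tr}(I-P^{-1})$, the bounds differ by at most a logarithmic factor. For normal $A$, the trace on the right equals $\mathcal E(A)$.

## 6 Conclusion and Discussion

Adaptive compression removes the rank threshold of independent sampling only if naming a subspace is free. Once that cost is counted, in a format not tailored to the matrix, the function $\mathcal I_r$ determines stability, growth, and accuracy.

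Three limitations remain. The format of Theorem 3.1(a) is obtained probabilistically, and we give no efficient encoder for it. The converse for fixed formats covers sublinear budgets, so at a constant number of bits per coordinate our converse requires rotations. Finally, the format does not depend on earlier iterates, which excludes schemes that store a reference vector and encode differences from it.

## A Proofs of the core results

We first prove the cone estimate, then the two parts of Theorem 3.1, and finally Theorem 4.1.

### A.1 A random subspace and an elliptic cone

*Proof of Lemma 3.3.* Almost surely $B\succ0$. Given $H$, the vector $B^{-1/2}\xi$ has law $N(0,B^{-1})$, and $Z$ is its squared length. In polar coordinates, the density of $Z$ with respect to $dt/t$ is
$$p(t)=c_r\,t^{r/2}\int_{\|\omega\|=1}\mathbb E\Big[\sqrt{\det B}\;e^{-t\,\omega^\top B\omega/2}\Big]\,d\omega ,$$
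where $c_r$ depends only on $r$.

Fix $\omega$ and complete it to an orthogonal matrix $(\omega,\Omega)$. The vector $y=(H+T)\omega$ has law $N(\mu,I)$ with $\mu=T\omega$, and is independent of $Y=(H+T)\Omega$. Let $\Pi$ project onto the range of $M^{1/2}Y$. Then
$$\sqrt{\det B}=\sqrt{\det(Y^\top MY)}\;\nu(y),\qquad \nu(y)=\|(I-\Pi)M^{1/2}y\| .$$
For $r=1$, the empty determinant is one and $\Pi=0$.

Put $\Sigma_t=(I+tM)^{-1}$ and let $\zeta\sim N(0,I)$. Completing the square gives
$$\mathbb E_y\big[\nu(y)e^{-t\|y\|_M^2/2}\big]=\det(I+tM)^{-1/2}k(t),$$
$$k(t)=e^{-\mu^\top(I-\Sigma_t)\mu/2}\;\mathbb E_\zeta\,\nu(\Sigma_t\mu+\Sigma_t^{1/2}\zeta).$$
Thus $p(t)=t^{r/2}\det(I+tM)^{-1/2}\kappa(t)$, where $\kappa$ is a mixture of the functions $k$ with nonnegative weights independent of $t$. For $s\le t$,
$$\frac{p(t)}{p(s)}=\frac{\kappa(t)}{\kappa(s)}\exp\Big(-\frac12\int_s^t(n_M(u)-r)\frac{du}u\Big). \tag{A.1}$$

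*Upper bound.* We claim that $k(t)\le2k(s)$ whenever $t\ge s$ and $n_M(s)\ge r$. Let $D=\Sigma_s-\Sigma_t\succeq0$ and $\beta=\mu^\top D\mu$. The matrices $D$ and $M$ commute, and $DM\preceq\Sigma_sM\preceq I/s$. Hence $\nu(D\mu)\le\sqrt{\beta/s}$.

Write $m_s=\mathbb E\,\nu(\Sigma_s\mu+\Sigma_s^{1/2}\zeta)$. By Jensen's inequality, increasing a Gaussian covariance increases the expectation of a convex function. Together with the triangle inequality, this gives
$$\frac{k(t)}{k(s)}\le e^{-\beta/2}\Big(1+\frac{\sqrt{\beta/s}}{m_s}\Big).$$
To bound $m_s$, use the symmetry of $\zeta$ and the inequality $(\sum a_i\zeta_i^2)^{1/2}\ge\sum a_i|\zeta_i|/(\sum a_i)^{1/2}$ for $a_i\ge0$. They yield
$$m_s^2\ge\big(\mathbb E\,\nu(\Sigma_s^{1/2}\zeta)\big)^2\ge\frac2\pi\operatorname{tr}\big[(I-\Pi)M\Sigma_s\big]\ge\frac2\pi\cdot\frac{n_M(s)-(r-1)}s\ge\frac2{\pi s}.$$
Since $\sqrt\beta\,e^{-\beta/2}\le e^{-1/2}$, the ratio is at most $1+\sqrt{\pi/(2e)}<2$. This proves the claim.

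If $n_M(t)\le r$, part (i) is trivial. Otherwise choose $s<t$ with $n_M(s)=r$. The claim, (A.1), and monotonicity of $n_M$ give $p(tv)\le2e^{-\mathcal I_r(tM)}p(sv)$ for all $v\ge1$. Integrating against $dv/v$ proves (i).

*Lower bound for $r\ge2$.* When $T=0$, the function $\sqrt t\,k(t)=\mathbb E\,\nu((t\Sigma_t)^{1/2}\zeta)$ is nondecreasing, because $t\Sigma_t$ is. By (A.1),
$$p(s)\le\sqrt{s/t}\;e^{\mathcal I_{r-2}(tM)}\,p(t)\qquad(s\le t).$$
For $1\le t\le e^{1/\ell}$ we have $\mathcal I_{r-2}(tM)\le\mathcal I_{r-2}(M)+\frac12$. Integrating over $0<s\le1$ and then over these $t$ gives
$$\mathbb P(Z\le1)\le2\sqrt e\,\ell\,e^{\mathcal I_{r-2}(M)}\,\mathbb P(Z\ge1).$$
One of the two probabilities is at least $1/2$, and $4\sqrt e<7$. This proves (ii).

*Lower bound for $r=1$.* Use the Gaussian tail bound $\mathbb P(|\xi|\ge a)\ge e^{-a^2/2}/(2+2a)$ with $a=\|H\|_M$. Completing the square and applying Jensen's inequality,
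$$\mathbb P(Z\ge1)\ge\det(I+M)^{-1/2}\,\mathbb E\frac1{2+2\|\Sigma_1^{1/2}\zeta\|_M}\ge\frac{e^{-\mathcal I_0(M)}}{2+2\sqrt\ell}.\qquad∎$$

### A.2 One format for all metrics

*Proof of Theorem 3.1(a).* Let $r'=r+2$, or $r'=1$ if $r=0$. If $r'\ge d$, take $F=\mathbb R^d$. Otherwise let $G\in\mathbb R^{d\times r'}$ be standard Gaussian.

Take $W\succ0$ with $\mathcal I_r(W)\le b+1$, and let $D=W-ff^\top$ with $f$ as in Lemma 3.2. In the basis (3.6), $G^\top DG=B-\xi\xi^\top$, whose determinant is $(1-Z)\det B$. Lemma 3.3(ii) gives
$$\mathbb P\big(\det(G^\top DG)\le0\big)\ge p_0:=\frac{e^{-b-1}}{7d}.$$

We use two standard facts.

- Sets defined by one polynomial inequality of degree $\Delta$ with $k$ real parameters form a class of VC dimension $O(k\log(2\Delta))$ (Goldberg & Jerrum, 1995).
- For a class of VC dimension $v$, with probability at least $1/2$, a sample of size $O((v/p_0)\log(2/p_0))$ meets every member of measure at least $p_0$ (Blumer et al., 1989).

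The sets $\{G:\det(G^\top DG)\le0\}$, indexed by symmetric $D$, have $v=O(d^2\log d)$. So there are full-rank matrices $G_1,\dots,G_N$, with $\log N\le b+C_0\log(d+b)$, such that for each $D$ above some $G_i^\top DG_i$ is not positive definite. The union $F$ of their ranges satisfies the hypothesis of Lemma 3.2 for all these $W$.

For general $W\succeq0$ with $\mathcal I_r(W)\le b$, apply this to $W'=(1+\eta)W+\eta I$ with small $\eta>0$. Since $W'\succeq(1+\eta)W$ and $I+W'=(1+\eta)(I+W)$, inequality (3.5) for $W'$ implies it for $W$. ∎

Because $W'\succ0$, the ratio $\|y\|/\|x\|$ is bounded. The conclusion also holds for every rotation of $F$. The admissible choices form a semialgebraic set, so the law can be selected as a Borel function of $x$ and the rotation.

### A.3 The converse for rotated formats

For a subspace $U$, write $\operatorname{dist}_W(y,U)=\min_{u\in U}\|y-u\|_W$. This equals $\|y\|_M$, where $M=W^{1/2}(I-\Pi)W^{1/2}$ and $\Pi$ projects onto $W^{1/2}U$. Thus
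$$0\preceq M\preceq W,\qquad MU=0,\qquad\operatorname{rank}(W-M)\le\dim U. \tag{A.2}$$

*Proof of Theorem 3.1(b).* Assume $\|x\|=1$, and take $M$ as above with $U=\mathbb Rx$. By (3.3), $\mathcal I_{r+4}(M)\ge b+3$. In particular, $a:=\frac12(n_M(1)-r)\ge2$. Convexity gives $\mathcal I_r(tM)\ge b+3+a\log t$ for all $t>0$.

Enlarge each subspace of $F$ to dimension $r$, and let
$$Z_*=\max_{y\in OF\setminus\{0\}}\frac{\langle x,y\rangle^2}{\|y\|_M^2}.$$
Each rotated subspace is distributed as the range of a Gaussian matrix $G$. Since $Mx=0$, the vector $G^\top x$ is independent of $G^\top MG$. Lemma 3.3(i) and a union bound give $\mathbb P(Z_*\ge t)\le2e^{-3}t^{-a}\le t^{-a}/4$. Hence
$$\mathbb EZ_*\le4^{-1/a}\frac a{a-1}\le1,$$
because $(1-1/a)^a\ge1/4$ for $a\ge2$. By Cauchy–Schwarz,
$$1=\mathbb E\langle x,y\rangle\le\mathbb E\big[\sqrt{Z_*}\,\|y\|_M\big]\le\big(\mathbb E\|y-x\|_W^2\big)^{1/2}.\qquad∎$$

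### A.4 Growth and stationary error

*Proof of Theorem 4.1. Growth.* If $c>Q_{r,b}(A)$, then $\mathcal I_r(W_c)\le b$. Rounding by Theorem 3.1(a) gives
$$\|x_{k+1}\|_{P_c}^2=c\|y_k\|_{W_c}^2\le c\|x_k\|_{P_c}^2$$
on every path. Since $P_c\succeq I$, the Euclidean bound follows.

Conversely, $\mathbb Ex_k=A^kx_0$ implies $g\ge\rho(A)^2$. If $\rho(A)^2<c<Q_{r+5,b+3}(A)$, apply Theorem 3.1(b) conditionally on $\mathcal F_k$. Then (3.1) gives $\mathbb E\|x_k\|_{P_c}^2\ge c^k\|x_0\|_{P_c}^2$, so $g\ge c$.

*Stationary error.* Put $a_k=\mathbb E\|x_k-x_\star\|^2$ and $v_k=\mathbb E\|x_k-x_\star\|_P^2$. Since $x_{k+1}-x_\star=A(y_k-x_\star)$, unbiasedness gives
$$v_{k+1}-v_k+a_k=\mathbb E\|y_k-x_k\|_W^2,$$
$$\mathbb E\|x_k\|^2=\|x_\star\|^2+a_k+2\langle x_\star,A^k(x_0-x_\star)\rangle .$$
The last term is summable in $k$.

For $\tau>\tau_{r,b}(A)$, round in the metric $W/\tau$, so that $\mathbb E\|y_k-x_k\|_W^2\le\tau\mathbb E\|x_k\|^2$. Summation gives
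$$v_n+(1-\tau)\sum_{k<n}a_k\le n\tau\|x_\star\|^2+O(1), \tag{A.3}$$
and hence $\operatorname{err}\le\psi(\tau)$.

For $0<\tau<\min\{1,\tau_{r+5,b+3}(A)\}$, Theorem 3.1(b) gives the reverse of (A.3) for every rule. If $\operatorname{err}$ is finite, then $a_n$, and hence $v_n$, is bounded along a subsequence. Dividing by $n$ along this subsequence gives $\operatorname{err}\ge\psi(\tau)$. Let $\tau$ increase to its upper limit. ∎

## B Proofs for fixed formats

We prove Theorem 5.1. Constants $C$ depend only on $K$ and $\varepsilon$. We choose auxiliary constants $\eta$, $\alpha$, and $J$ in that order, and choose $\delta$ last.

Put $\gamma=\sqrt{L/d}\le\sqrt\delta$ and $\mathcal I=\mathcal I_r(W/\tau)$. Since $n_W(t)\le tL$, the hypotheses imply
$$r\le KL,\qquad b+\varepsilon L\le\mathcal I\le KL/2. \tag{B.1}$$
Enlarging the format only strengthens the conclusion. So let $OF$ consist of subspaces $V_1,\dots,V_N$ of dimension exactly $r$, with $N\le e^b$. Write $\Pi_S$ for the orthogonal projection onto $S$.

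We use one concentration estimate. For a standard Gaussian $G\in\mathbb R^{d\times s}$, any $X\in\mathbb R^{d\times d}$, and $t\ge1$, with probability at least $1-e^{-t}$,
$$\|G^\top XG-(\operatorname{tr}X)I\|\le C\big(\|X\|_F\sqrt{s+t}+\|X\|(s+t)\big). \tag{B.2}$$
This follows by applying the Hanson–Wright inequality (Rudelson & Vershynin, 2013) to $v^\top G^\top XGw$, for $v,w$ in a $1/4$-net of the unit sphere.

### B.1 A cone estimate with slack

**Lemma B.1.** *There is $\eta\in(0,1/2)$, depending only on $K$ and $\varepsilon$, such that the following holds for large $L$. Let $1\le j\le r$ and $0\preceq M\preceq W$, with $\operatorname{rank}(W-M)\le r-j+2$. Let $H\in\mathbb R^{d\times j}$, $\xi$, and $T$ be as in Lemma 3.3. Then*
$$\mathbb P\Big(\exists v\ne0:\ \|(H+T)v\|_M\le(1+\eta)\sqrt\tau\,|\xi^\top v|+\eta^2\sqrt L\,\|v\|\Big)\le e^{-b-2\varepsilon L/3}.$$

*Proof.* Put $t=(1-\eta)^2/((1+\eta)^2\tau)\le K$. By (3.3), (3.4), and the slope formula for $\mathcal I_r$,
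$$\mathcal I_j(tM)\ge\mathcal I_{r+2}(tW)\ge\mathcal I-C\eta L-C\log L,$$
with $C$ independent of $\eta$. For small $\eta$ and large $L$ this is positive, so $\operatorname{rank}M>j$ and Lemma 3.3 applies.

If $\lambda_{\min}(B)>\eta^2L$, the stated event implies $Z\ge t$. If $\lambda_{\min}(B)\le\eta^2L$, then, conditionally on $H$,
$$\mathbb P(Z\ge t\mid H)\ge\mathbb P(\xi_1^2\ge K\eta^2L)\ge C^{-1}e^{-K\eta^2L}.$$
The event therefore has probability at most
$$\big(1+Ce^{K\eta^2L}\big)\,\mathbb P(Z\ge t)\le2\big(1+Ce^{K\eta^2L}\big)e^{-\mathcal I_j(tM)}.$$
For small $\eta$ and large $L$, this is at most $e^{-\mathcal I+\varepsilon L/3}$. Now use (B.1). ∎

Fix this $\eta$, and set
$$\alpha=\frac\eta{8K},\qquad J=\Big\lceil\frac2\varepsilon\big(1+K+2K\log(3/\alpha)\big)\Big\rceil .$$

### B.2 Spans of a few subspaces

Call a sum of at most $J$ of the $V_i$ a *small span*. For a fixed list of indices, it is distributed as the range of a Gaussian matrix with at most $JKL$ columns. There are at most $N^J\le e^{JKL}$ lists to consider.

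We have $\|W\|_F\le\sqrt{KL}$. Since $A^\top A\preceq W$, also $\|A\|\le\sqrt K$ and $\|A\|_F\le\sqrt L$. Apply (B.2) with $t=(J+1)KL$ to $X=I$, $W$, $A$, and $hh^\top$. The first choice gives $G^\top G\succeq(d/2)I$, and hence $\|\Pi_SX\Pi_S\|\le(2/d)\|G^\top XG\|$. Except with probability $4e^{-KL}$, every small span $S$ therefore satisfies
$$\|W^{1/2}\Pi_S\|\le C\gamma,\qquad\|\Pi_SA\Pi_S\|\le C\sqrt\delta\,\gamma,\qquad\|\Pi_Sh\|\le C\gamma\|h\|. \tag{B.3}$$
The second estimate uses the hypothesis on $\operatorname{tr}A$.

### B.3 Adding one subspace

Fix a list of at most $J$ indices, possibly empty, with span $S$. Condition on the restriction of $O$ to the corresponding unrotated span, and suppose the first bound in (B.3) holds for $S$. For any further index $i$,
$$V_i=\{(E+T)v+w:\ v\in\mathbb R^j,\ w\in U\},\qquad U=V_i\cap S,\qquad j=r-\dim U .$$
Here $T$ has range in $S$, and both $T$ and $U$ are determined by the conditioning. The matrix $E$ is a uniformly random orthonormal frame in $S^\perp$.

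Suppose $j\ge1$. Put $\Pi=I-\Pi_S$ and realize $E=\Pi G(G^\top\Pi G)^{-1/2}$ with $G$ standard Gaussian. Let $u\perp S$ be a unit vector determined by the conditioning. By (B.2), except with probability $4e^{-KL}$,
$$\|G^\top\Pi G/d-I\|\le C\gamma,\qquad \|W^{1/2}\Pi G\|+\|\Pi_SG\|+\|G^\top u\|\le C\sqrt L .$$
The difference
$$\Delta=\sqrt d\,E-G=\Pi G\big[(G^\top\Pi G/d)^{-1/2}-I\big]-\Pi_SG$$
then satisfies, for small $\delta$,
$$\max\big\{\|W^{1/2}\Delta\|,\ \|\Delta^\top u\|\big\}\le C\gamma\sqrt L\le\tfrac14\eta^2\sqrt L. \tag{B.4}$$
By (B.1), $e^{-b-2\varepsilon L/3}+4e^{-KL}\le e^{-b-\varepsilon L/2}$ for large $L$. We use (B.4) twice.

*Reachable states are far from small spans.* Take $S=\{0\}$, and define $M$ by $\|y\|_M=\min_{t\in\mathbb R}\|Ay+th\|_P$. Since $A^\top PA=W$, (A.2) gives $0\preceq M\preceq W$ and $\operatorname{rank}(W-M)\le1$.

If a nonzero $y=Ev\in V_i$ has $\|y\|_M\le\frac12\eta^2\gamma\|y\|$, then (B.4) gives $\|Gv\|_M\le\eta^2\sqrt L\|v\|$. Lemma B.1 and a union bound exclude this for all $i$, except with probability $e^{-\varepsilon L/2}$.

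Since $\|P\|\le1+K$, every $x=Ay+th$ with $y\in OF$ then satisfies $\gamma\|y\|\le C\|x\|$. By (B.3), $\|Ay\|\le\|y\|_W\le C\|x\|$, so also $\|th\|\le C\|x\|$. Applying (B.3) again,
$$\|\Pi_Sx\|\le C\sqrt\delta\,\|x\|\le\alpha\|x\|\quad\text{for all }x\in AV_i+\mathbb Rh\text{ and all small spans }S\supseteq V_i. \tag{B.5}$$

*Favorable subspaces are rare.* Return to general $S$, and let $z$ be a unit vector determined by the conditioning. Put $u=\Pi z/\|\Pi z\|$, or $u=0$ if $z\in S$. Call $V_i$ *exceptional for $(z,S)$* if some $y\in V_i$ satisfies
$$\operatorname{dist}_W(y,\mathbb Rz)<(1+\eta)\sqrt\tau\,|\langle u,y\rangle| .$$
Writing $y=(E+T)v+w$, this requires $u\ne0$ and $v\ne0$.

Let $M$ represent the $W$-distance from $U+\operatorname{span}(z,u)$. By (A.2), $\operatorname{rank}(W-M)\le r-j+2$. Also $Mu=0$, so $\xi=G^\top u$ is independent of $M^{1/2}G$. If $V_i$ is exceptional and (B.4) holds, then
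$$\|(G+\sqrt d\,T)v\|_M\le(1+\eta)\sqrt\tau\,|\xi^\top v|+\eta^2\sqrt L\,\|v\| .$$
Lemma B.1 therefore bounds the conditional probability:
$$\mathbb P\big(V_i\text{ is exceptional for }(z,S)\big)\le e^{-b-\varepsilon L/2}. \tag{B.6}$$

### B.4 Removing the exceptional subspaces

*Proof of Theorem 5.1.* For each $i_0$, choose an $\alpha$-net of the unit sphere of $AV_{i_0}+\mathbb Rh$, with at most $(3/\alpha)^{r+1}$ points, as a measurable function of $V_{i_0}$. For each net point $z$, start with $S=V_{i_0}$. As long as some subspace is exceptional for $(z,S)$, add it to $S$.

Fix $i_0$, the label of $z$, and a sequence of $J$ added indices. Reveal $O$ successively on the corresponding spans. Each stage determines whether the earlier additions were exceptional, so (B.6) applies $J$ times. The probability that (B.3) holds and some run makes $J$ additions is therefore at most
$$e^b(3/\alpha)^{r+1}\big(e^b\cdot e^{-b-\varepsilon L/2}\big)^J\le e^{-L},$$
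by (B.1) and the choice of $J$. The total failure probability is at most $4e^{-KL}+e^{-\varepsilon L/2}+e^{-L}\le e^{-\varepsilon L/3}$.

Outside these events, take a unit vector $x\in AV_{i_0}+\mathbb Rh$ and a net point $z$ within $\alpha$ of it. The run for $z$ ends at a small span $S\supseteq V_{i_0}$ with no exceptional subspace. By (B.5), the associated vector $u$ satisfies $\langle u,z\rangle\ge1-\alpha$, so $\langle u,x\rangle\ge1-2\alpha$. Every $y\in OF$ satisfies
$$\|y-x\|_W\ge\|y-z\|_W-\sqrt K\alpha\ge(1+\eta)\sqrt\tau\,\langle u,y\rangle-\sqrt K\alpha .$$
For any law on $OF$ with mean $x$, using $\sqrt K\le K\sqrt\tau$, we obtain
$$\mathbb E\|y-x\|_W\ge\sqrt\tau\,\big[(1+\eta)(1-2\alpha)-K\alpha\big]\ge\sqrt\tau .$$
Jensen's inequality and homogeneity complete the proof. ∎

### B.5 The critical sparsity

*Proof of Corollary 5.3.* For the upper bound, take $r=\lfloor n_W(1)\rfloor+1$, where $n_W(1)=\operatorname{tr}(I-P^{-1})$. Continuity gives $Q_{r,0}(A)<1$, and Proposition 5.2 applies for every $O$.

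For the lower bound, fix $\theta\in(0,1)$ and let
$$m=\Big\lfloor\frac{(1-\theta)\,\mathcal I_0(W)}{\log(d/L)}\Big\rfloor .$$
If $m=0$, then $m_\star>m$ trivially. Otherwise, since $\|W\|$ is bounded, $\mathcal I_0(W)$ has order $L$. It follows that $m=o(L)$ and
$$m\log(ed/m)\le(1-\theta+o(1))\,\mathcal I_0(W).$$
By (3.4), $\mathcal I_m(W)=\mathcal I_0(W)-o(L)$. Theorem 5.1 therefore applies to the $m$-sparse vectors, with $\tau=1$, $h=0$, and a fixed $\varepsilon>0$.

With probability tending to one, (3.1) then makes the expected squared Gramian norm of $x_k$ nondecreasing for $k\ge1$, under every $m$-sparse rule. It is positive whenever $x_0$ lies outside the kernel of the iteration matrix. Hence $m_\star>m$. Since $\theta$ was arbitrary, the result follows. ∎
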